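# LIMITS OF CONSTANT FEEDBACK IN GENERALIZED LINEAR COORDINATE-DESCENT MESSAGE-PASSING FOR AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we study how much faster than the min-sum algorithm the generalized linear coordinate-descent (GLiCD) algorithm of Zhang and Heusdens can solve the averaging problem. We allow arbitrary positive, time-invariant weighting factors and compare relaxation times as the coupling parameter $\alpha$ tends to infinity. On regular graphs of large degree, we prove that no choice of weights gains more than a factor $4+o(1)$. On complete graphs this factor is attained by concentrating each node's feedback on four neighbors. Some sparse graphs behave differently. On line graphs of cubic graphs, such as the periodic kagome lattice, a single weight gives relaxation time $(1+\sqrt{1+6\alpha})/2$, against $(2+o(1))\alpha$ for min-sum.

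*Index Terms*— Message passing, distributed averaging, convergence rate, lower bounds

## 1. INTRODUCTION

Consider a connected simple graph $G=(V,E)$ whose nodes hold measurements $y_i$. Their average can be approximated at every node by solving

$$\min_{x}\ \sum_{i\in V}\frac12(x_i-y_i)^2+\sum_{\{i,j\}\in E}\frac\alpha2(x_i-x_j)^2. \tag{1}$$

The approximation becomes exact as $\alpha\to\infty$, but iterative solvers slow down. The question is how their relaxation time $\tau$, the reciprocal of the spectral gap, grows with $\alpha$.

In [2], Moallemi and Van Roy applied the min-sum algorithm to (1) and analyzed its speed on regular graphs. Irregular graphs were studied numerically in [3]. In [1], Zhang and Heusdens introduced the GLiCD algorithm, which has one feedback weight $\eta_{ij}$ per directed edge. Their convergence condition for (1) is $\eta_{ij}\ge\alpha$. Their experiments showed that smaller weights can be faster, and suggested that GLiCD improves relative to min-sum as the graph becomes denser. In [4], they proved convergence for quadratic problems when the feedback is large enough.

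Later work accelerates or stabilizes message passing by changing the algorithm. Rebeschini and Tatikonda [5] obtain a square-root acceleration of consensus by min-sum splitting, and Ding, Maros and Scutari [6] combine min-sum with block-Jacobi steps. The closest analogue of our question arises in domain decomposition, where Gander and Kwok [7] showed that Robin parameters must be large at points shared by more than two subdomains. We know of no earlier lower bound that covers all choices of the GLiCD weights.

In this paper we prove such a bound and show that it is attained. All weights are constant in time, and $\alpha\to\infty$ with the graph fixed. On a $d$-regular graph with $d\ge3$, min-sum has $\tau\sim(d-2)\alpha$. Let $\lambda_{\max}$ be the largest eigenvalue of the graph Laplacian $L$.

- For large $d$, every choice of positive weights has $\tau\ge(1/4-o(1))d\alpha$ (Theorem 4.1).
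- For large $d$, feedback from four neighbors achieves $\tau\le(1/4+o(1))\lambda_{\max}\alpha$ (Theorem 5.1). On complete graphs the two bounds agree.
- A weight common to all edges achieves $\tau=o(\alpha)$ if and only if $\lambda_{\max}\le8(d-1)/d$, and then it achieves $\tau=O(\sqrt\alpha)$ (Theorem 5.2).

The trend suggested in [1] is correct under the restriction $\eta_{ij}\ge\alpha$ (Proposition 3.3). Without that restriction, the gain over min-sum is bounded on dense regular graphs and unbounded on some sparse ones.

## 2. PROBLEM FORMULATION

Let $n=|V|$ and $m=|E|$. Node $i$ has neighbor set $N(i)$ and degree $d_i$, and $\bar d=2m/n$. We call an ordered pair $(i,j)$ with $j\in N(i)$ a *port* of node $i$.

For self-potentials $f_i$ and edge-potentials $f_{ij}$, GLiCD keeps at each port an estimate $x_{ij}$ of the optimal $x_i$. The linear message into $i$ has slope $z_{ij}=\partial f_{ij}/\partial x_i$, evaluated at $(x_{ij},x_{ji})$. Given weights $\eta_{ij}>0$, all edges simultaneously compute new values from

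$$f_i'(x_{ij}^+)+z_{ij}^++\sum_{k\in N(i)\setminus j}\big[z_{ik}+\eta_{ik}(x_{ij}^+-x_{ik})\big]=0. \tag{2}$$

Put

$$D_i=1+\sum_{j\in N(i)}\eta_{ij},\qquad c_{ij}=D_i-\eta_{ij},\qquad p_{ij}=\eta_{ij}/D_i .$$

We regard $\eta$, $c$ and $D$ as diagonal matrices indexed by ports. Let $U$ be the $2m\times n$ matrix that copies a node's value to its ports, and let $J=UU^\top$. Let $(Fx)_{ij}=\alpha(x_{ij}-x_{ji})$ and $A=\eta-F$. For problem (1), the update (2) multiplies the error by

$$T=(c+F)^{-1}(J-I)A,\qquad\text{where } c+F=D-A. \tag{3}$$

The min-sum message from $j$ into $i$ has the form $\frac12\eta_{ij}x_i^2-w_{ij}x_i$. By [2, Theorem 2], its curvatures converge to the unique positive solution of the first equation below. At that solution the errors in $w$ obey the second:

$$\eta_{ij}=\frac{\alpha c_{ji}}{\alpha+c_{ji}},\qquad w_{ij}^+=\frac{\alpha}{\alpha+c_{ji}}\sum_{k\in N(j)\setminus i}w_{jk}. \tag{4}$$

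We denote this linear map by $T_{\rm MS}$.

**Definition 2.1 (Relaxation time):** Let $\rho$ denote spectral radius. Set $\tau=1/(1-\rho(T))$ if $\rho(T)<1$, and $\tau=\infty$ otherwise. Define $\tau_{\rm MS}$ from $T_{\rm MS}$ in the same way. Finally, set

$$\gamma(G)=\liminf_{\alpha\to\infty}\ \inf_{\eta>0}\ \tau/\alpha .$$

Thus $\tau$ describes the asymptotic rate from the worst initialization. The weights in $\gamma(G)$ may depend on $\alpha$ and on the whole graph.

We do not use the convergence theorem of [1], which needs a stronger hypothesis for nonquadratic potentials. On $K_{3,3}$, take $f_i=x_i^2/2$ and $f_{ij}=2\sqrt{1+(x_i-x_j)^2}$, which are pairwise diagonally dominant. Start from $s=\sqrt3/2$ on one side and $-s$ on the other. The slopes are $\pm2s$ and $\partial^2f_{ij}/\partial x_i^2=1/4$, so $\eta=1/4$ satisfies condition (13) of [1]. Substituting the negated estimates in (2) gives $-s-2s+2(2s-s/2)=0$. The iterates therefore alternate forever.

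## 3. SPECTRUM OF THE GLiCD ITERATION

In this section we reduce the characteristic polynomial of $T$ to an $n\times n$ determinant and locate a slow eigenvalue.

### 3.1. Determinant expressions

Orient each edge $e=\{i,j\}$ arbitrarily, and let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^V$. Define

$$a_{ij}(t)=\frac1{1-tp_{ij}},\qquad W_e(t)=\frac1\alpha+\frac{ta_{ij}}{D_i}+\frac{ta_{ji}}{D_j},\qquad g_e(t)=a_{ij}\mathbf e_i-a_{ji}\mathbf e_j,$$

$$\Delta_i(t)=1+t\sum_jp_{ij}c_{ij}a_{ij},\qquad M(t)=\Delta(t)+(1-t)\sum_e\frac{g_eg_e^\top}{W_e}. \tag{5}$$

Here $\Delta=\operatorname{diag}(\Delta_i)$. We write $g$ for the matrix with columns $g_e$.

The *capacity* of node $i$ is

$$C_i=1+\sum_jp_{ij}c_{ij}=D_i-\sum_j\eta_{ij}^2/D_i,$$

and $\bar C$ is the average capacity. Since $p_{ij}c_{ij}=\eta_{ij}(1-p_{ij})$, and $ta_{ij}\ge t$ for real $t\le1$, we have

$$C_i\le D_i,\qquad C_i\le2c_{ij},\qquad \Delta_i(t)\ge1+t(C_i-1)\ge tC_i\quad(t\le1). \tag{6}$$

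The symmetric matrix $S=I-D^{1/2}(c+F)^{-1}D^{1/2}$ has one $2\times2$ block $S_e$ per edge. The next lemma is a weighted Ihara–Bass formula. Such formulas were applied to belief propagation in [8].

**Lemma 3.1** *The matrix $T$ is similar to $(I-J)S$. With $u=1-t$ and $D_V=\operatorname{diag}(D_i)_{i\in V}$,*

$$\det(I-uS_e)=\frac{(1-tp_{ij})(1-tp_{ji})}{(1-p_{ij})(1-p_{ji})}\,\frac{W_e(t)}{W_e(1)}, \tag{7}$$

$$I+uU^\top S(I-uS)^{-1}U=D_V^{-1/2}M(t)D_V^{-1/2}, \tag{8}$$

$$\det(I-uT)=\det(I-uS)\,\det M(t)/\det D_V. \tag{9}$$

*Proof.* Conjugating (3) by $D^{-1/2}(D-A)$ gives $(I-J)S$, because $D$ commutes with $J$. Let $\hat A=D^{-1/2}AD^{-1/2}$. Then

$$I-uS=(I-t\hat A)(I-\hat A)^{-1},\qquad S(I-uS)^{-1}=-\hat A(I-t\hat A)^{-1}.$$

On edge $e$ we have $\hat A=p-\alpha vv^\top$, where $p=\operatorname{diag}(p_{ij},p_{ji})$ and $v=(D_i^{-1/2},-D_j^{-1/2})^\top$. With $a=(I-tp)^{-1}$, the rank-one update formulas give

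$$\det(I-t\hat A)=\alpha W_e\det(I-tp),\qquad \hat A(I-t\hat A)^{-1}=pa-avv^\top a/W_e .$$

These prove (7) and (8), since $D_i-u\sum_j\eta_{ij}a_{ij}=\Delta_i$. The determinant lemma applied to $I-uS+uUU^\top S$ gives (9). ∎

### 3.2. On the slow eigenvalue

**Lemma 3.2** *Fix $G$. Let $\alpha\to\infty$, with weights for which $\bar C/\alpha$ is bounded away from zero. Then $T$ has an eigenvalue $1-(1+o(1))/\bar C$, so $\tau\ge(1-o(1))\bar C$. If also $\min_iD_i\to\infty$, every eigenvalue within $O(1/\bar C)$ of $1$ has this form.*

*Proof.* By (7) and (9), $\det(I-uT)$ is a nonzero constant times $\det K(t)\prod_{(i,j)}(1-tp_{ij})$, where

$$K(t)=\begin{pmatrix}\Delta(t)&u\sqrt\alpha\,g(t)\\-\sqrt\alpha\,g(t)^\top&\operatorname{diag}(\alpha W_e(t))\end{pmatrix}.$$

We have $K(0)=I+\sqrt\alpha\,\Omega$ for a fixed skew-symmetric $\Omega$. Hence $K(0)^{-1}$ tends to the orthogonal projector onto $\ker\Omega$. This projector is $n^{-1}\mathbf 1\mathbf 1^\top\oplus P$, where $P$ projects onto $\ker g(0)$.

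Put $t=s/\bar C$ and $\ell_e=\alpha(D_i^{-1}+D_j^{-1})/\bar C$. The numbers $C_i/\bar C$ and $\ell_e$ are bounded, so it suffices to consider subsequences along which they converge. Since $t\sqrt\alpha\to0$,

$$K(t)-K(0)=s\operatorname{diag}(C_i/\bar C,\ \ell_e)+o(1).$$

Therefore, locally uniformly in $s\in\mathbb C$,

$$\det K(t)/\det K(0)\to(1+s)\det\big(I+sP\operatorname{diag}(\lim\ell_e)\big).$$

Hurwitz's theorem gives a zero tending to $s=-1$. If $\min_i D_i\to\infty$, the limit is $1+s$, which has no other zero. ∎

We can now compute the two reference values. For regular graphs the first follows from [2].

**Proposition 3.3** *Suppose $m>n$. As $\alpha\to\infty$,*

$$\tau_{\rm MS}/\alpha\to\bar d-2,\qquad \inf_{\eta\ge\alpha}\tau/\alpha\to\bar d-1.$$

*Proof.* Use the curvatures (4) as GLiCD weights. On each edge, $A(D-A)^{-1}$ then has zero diagonal and off-diagonal entries $\alpha/(\alpha+c_{ji})$ and $\alpha/(\alpha+c_{ij})$. So $T_{\rm MS}=A(D-A)^{-1}(J-I)$ has the same spectrum as $T$.

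Equation (4) also gives $p_{ij}c_{ij}=1/W_e(1)=\alpha(1-p_{ij}-p_{ji})$. Summing over ports, as in Foster's resistance identity [9], yields

$$\bar C=1+\alpha(\bar d-2)+\frac{2\alpha}n\sum_i\frac1{D_i}.$$

Some node has $C_i\ge\bar C\to\infty$, so all its $c_{ij}$ diverge by (6). The inequalities $\eta_{ji}\ge\frac12\min(\alpha,c_{ij})$ and $c_{jk}\ge\eta_{ji}$ for $k\ne i$ propagate this along shortest paths. Hence $\min_i D_i\to\infty$ and $\bar C\sim\alpha(\bar d-2)$.

The matrix $T_{\rm MS}$ is nonnegative and strictly decreases every entry of the vector $(\eta_{ij})$. Its spectral radius is thus an eigenvalue below $1$. The two parts of Lemma 3.2 give $\tau_{\rm MS}\sim\bar C$.

For $\eta\equiv\alpha$, we have $T\ge0$, $T\mathbf 1<\mathbf 1$ and $C_i=\alpha(d_i-1)+O(1)$, so the same argument applies. Larger weights cannot reduce $\bar C$, because $\partial C_i/\partial\eta_{ij}=1-2p_{ij}+\sum_kp_{ik}^2\ge0$. Lemma 3.2 completes the proof. ∎

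## 4. A LOWER BOUND FOR ARBITRARY WEIGHTING FACTORS

By Lemma 3.2, fast convergence requires a small average capacity. We now show that too small an average capacity prevents convergence.

**Theorem 4.1** *For every $\delta\in(0,1/4)$ there is $d_0$ with the following property. Suppose $d\ge d_0$ and all degrees of $G$ lie in $[d,2d]$. For every $\alpha>0$ and all positive weights with $\rho(T)<1$,*

$$\bar C\ge(1/4-\delta)\,\alpha d .$$

*Consequently, $\gamma(G)\ge(1/4-\delta)d$.*

The idea is to bound a determinant through its eigenvalues, as in Kahan's bound for over-relaxation [10]. Stability alone gives $|\det(I-T)|\le4^m$, which is too weak. We use inertia counting for symmetric pencils, a standard tool [11], to show that most eigenvalues are real and to locate them. This replaces $4^m$ by roughly $4^n$, and leads to an inequality of the type $(\alpha d)^n\lesssim4^n\prod_iC_i$. The remaining work controls nodes with very small or very uneven weights.

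Throughout the proof, fix $\epsilon\in(0,1/4)$ and put $u=1-\epsilon$. Constants in $O(\cdot)$ depend only on $\epsilon$. The notation $o(\cdot)$ refers to $d\to\infty$, uniformly in $G$, $\alpha$ and $\eta$. We write $n_\pm$ for the numbers of positive and negative eigenvalues, and $M[V']$ for a principal submatrix.

### 4.1. Counting real eigenvalues

Setting $F=0$ gives the matrices $S_0=-\eta c^{-1}$ and $T_0=c^{-1}(J-I)\eta$. Formula (9) holds for them node by node, with $\Delta$ in place of $M$. Note that $S_0\preceq S\prec I$. For $\zeta\le1$ define

$$\xi_e(\zeta)=n_+(S_e-\zeta I)-n_+(S_{0,e}-\zeta I)\ge0,\qquad \xi=\sum_e\xi_e,\qquad d\omega=\frac{u\,d\zeta}{1-u\zeta}.$$

By (7),

$$\int_{-\infty}^1\xi_e\,d\omega=\log\frac{\det(I-uS_{0,e})}{\det(I-uS_e)}=\log\frac{W_e(1)}{W_e(\epsilon)}. \tag{10}$$

**Lemma 4.2** *If $\rho(T)<1$, then*

$$\log\det M(\epsilon)\le n\log\frac4{u^4}+\sum_i\log C_i+X+Y,$$

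*where*

$$X=\int_{-\infty}^{-\epsilon}\xi\,d\omega,\qquad Y=\int_\epsilon^1n_-\big(M(1-1/\zeta)\big)\,d\omega .$$

*Proof.* We ignore finitely many singular values of $\zeta$. With $\Gamma=\operatorname{diag}(1/(d_i-1))$, put

$$H(\zeta)=S-\zeta(I-J)^{-1}=S-\zeta I+\zeta U\Gamma U^\top .$$

Define $H_0$ from $S_0$ in the same way.

The kernel of $H(\zeta)$ is the $\zeta$-eigenspace of $(I-J)S$. So $n_+(H)$ changes only at real eigenvalues of $T$, and by at most their multiplicity. For large $\zeta$ it equals $n$. The number $\nu(\zeta)$ of real eigenvalues of $T$ above $\zeta$, counted with multiplicity, therefore satisfies

$$\nu(\zeta)\ge n_+(H(\zeta))-n.$$

Write $S_0=-R^2$. Then $T_0$ is similar to $R(J-I)R$, so its block at node $i$ has one positive eigenvalue $\theta_i$ and $d_i-1$ negative ones. All lie in $(-1,1)$, since $T_0$ is nonnegative with row sums below $1$. Let $\nu_0(\zeta)$ count the negative eigenvalues of $T_0$ above $\zeta$. We use three comparisons.

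(a) We have $H\succeq H_0$, and $H_0$ is congruent to $\zeta(R(J-I)R)^{-1}-I$. Hence $n_+(H)\ge n_+(H_0)\ge\nu_0$.

(b) The term $\zeta U\Gamma U^\top$ is semidefinite of rank at most $n$. Adding it moves $n_+(S-\zeta I)$ and $n_+(S_0-\zeta I)$ in the same direction, each by at most $n$. Hence $n_+(H)\ge\nu_0+\xi-n$.

(c) For $0<\zeta<1$, consider

$$\begin{pmatrix}S-\zeta I&U\\U^\top&-(\zeta\Gamma)^{-1}\end{pmatrix}.$$

One Schur complement is $H$. The other is $\zeta^{-1}(I+U^\top S(\zeta I-S)^{-1}U)$, which is congruent to $M(1-1/\zeta)$ by (8). Since $n_+(S-\zeta I)=\xi$ here, we get $n_+(H)=\xi+n-n_-(M(1-1/\zeta))$.

Apply (a) on $(-1,-\epsilon)$, (b) on $(-\epsilon,\epsilon)$ and (c) on $(\epsilon,1)$. Because $\omega[-1,\epsilon]\le\log(2/u)$ and $\omega[-\epsilon,\epsilon]\le2\log(1/u)$,

$$\int_{-1}^1\nu\,d\omega\ge\int_{-1}^0\nu_0\,d\omega+\int_{-\epsilon}^1\xi\,d\omega-Y-n\log\frac2{u^3}. \tag{11}$$

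A real $\lambda\in(-1,1)$ satisfies $\log(1-u\lambda)=\log(1+u)-\omega[-1,\lambda]$. A nonreal eigenvalue of $T$ satisfies $|1-u\lambda|\le1+u$. Thus

$$\log\det(I-uT)\le2m\log(1+u)-\int_{-1}^1\nu\,d\omega,$$

$$\log\det(I-uT_0)=(2m-n)\log(1+u)-\int_{-1}^0\nu_0\,d\omega+\sum_i\log(1-u\theta_i).$$

By (9) and (10), the difference of the left sides is $\log\det M(\epsilon)-\log\det\Delta(\epsilon)-\int_{-\infty}^1\xi\,d\omega$. Combining this with (11),

$$\log\det M(\epsilon)\le n\log\frac4{u^3}+\sum_i\log\frac{\Delta_i(\epsilon)}{1-u\theta_i}+X+Y.$$

Finally, $\Delta_i(1-1/\theta_i)=0$, so (6) gives $\theta_i\le1-1/C_i$. Hence $1-u\theta_i\ge(u+\epsilon C_i)/C_i$. Since $\Delta_i(\epsilon)\le(u+\epsilon C_i)/u$, each ratio is at most $C_i/u$. ∎

### 4.2. Nodes of small capacity

Let $B=\{i:C_i<\alpha\sqrt d\}$. In this subsection we show that $|B|=o(n)$.

Assign each edge $\{i,j\}$ to one endpoint $i$ with $c_{ij}\le c_{ji}$, called its *owner*. If also $p_{ij}>2/3$, call the edge the *pointer* of $i$. A node has at most one pointer. Put $\kappa_i=1/W_e(\epsilon)$ if $i$ has pointer $e$, and $\kappa_i=0$ otherwise. Let $\tilde C_i=C_i+4\kappa_i$.

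*Step 1: a bound on $X$.* Since $F\preceq2\alpha I$, the function $\xi_e$ is at most the sum, over the two ports of $e$, of the indicators of

$$\big[\,1-D_i/c_{ij},\ 1-D_i/(c_{ij}+2\alpha)\big).$$

Such an interval has $\omega$-measure at most $2\alpha/c_{ij}$. It meets $(-\infty,-\epsilon)$ only if $\eta_{ij}>\epsilon c_{ij}$. Call such a port *large*. Each node has at most $2/\epsilon$ large ports. By (6), the edges having no large port at a node of $B$ contribute $O(n/\sqrt d)$ to $X$.

There are $O(|B|)$ other edges, and for these we use (10). If $i$ owns $e$, then

$$W_e(1)\le1/\alpha+2/c_{ij},\qquad W_e(\epsilon)\ge1/\alpha+\epsilon/D_i.$$

The ratio $W_e(1)/W_e(\epsilon)$ is at most $6/\epsilon$ unless $e$ is a pointer. For a pointer it is at most $1+2\kappa_i/c_{ij}\le\tilde C_i/C_i$. Lemma 4.2 now gives

$$\log\det M(\epsilon)-\sum_i\log\tilde C_i\le n\log\frac4{u^4}+Y+O(|B|)+o(n). \tag{12}$$

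*Step 2: principal minors.* Evaluate all matrices at $t=\epsilon$. Let $M_1\preceq M$ be obtained from (5) by keeping only the pointers in the sum. We claim that, for every $V'\subseteq V$,

$$\det M_1[V']\ge e^{-O(|V'|)}\prod_{i\in V'}\tilde C_i. \tag{13}$$

Expand the determinant by the Cauchy–Binet formula and retain one term. For $i\in V'$, choose the vector $\sqrt{u\kappa_i}\,g_e$ of its pointer if $\kappa_i\ge C_i$, and choose $\sqrt{\Delta_i}\,\mathbf e_i$ otherwise. In both cases the squared scalar factor is at least $\epsilon\tilde C_i/5$.

Remove these factors and restrict the vectors to $V'$. Up to sign, each column has a diagonal entry at least $1$ and at most one other nonzero entry. The determinant therefore factors over the directed cycles of chosen pointers and the remaining diagonal entries.

A cycle has length at least three, since each edge has one owner. It contributes $\prod a_{\rm out}-\prod a_{\rm in}$, where the products run over the outgoing and incoming ports of its nodes. At each node $p_{\rm out}>2/3$ and $p_{\rm in}<1/3$, so $a_{\rm out}\ge a_{\rm in}+\epsilon/3$. As $a_{\rm in}\ge1$, the contribution is at least $\epsilon/3$. This proves (13).

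*Step 3: the size of $B$.* Let $b_i=\min(\alpha,D_i)$. Then

$$\tfrac13\min(b_i,b_j)\le1/W_e(\epsilon)\le\epsilon^{-1}\min(b_i,b_j).$$

Let $h_i$ be the number of pointers incident with $i$, so that $\sum_ih_i\le2n$. We have $M_1\preceq Q$ for a diagonal matrix $Q$ with $Q_i=O(C_i+h_ib_i)$. For $i\in B$ this gives $Q_i=O((1+h_i)b_i\sqrt d)$. With $M_2=M-\Delta\succeq0$,

$$\det(2M)\ge\det(M_1+M_2)\ge\det M_1\cdot\frac{\det(Q+M_2)}{\det Q}.$$

Order the nodes by increasing $b_i$, with $B$ first. This is possible because $b_i=\alpha$ outside $B$. Let $l_i\le2d$ count the later neighbors of $i$. Then $\sum_{i\in B}l_i\ge d|B|/2$.

In Gaussian elimination of $Q+M_2$, the pivot at $i$ is the minimum of the quadratic form subject to $x_i=1$ and $x_j=0$ for all later $j$. It is at least $Q_i+ul_ib_i/3$. By concavity of the logarithm,

$$\log\frac{\det(Q+M_2)}{\det Q}\ge\sum_{i\in B}\Big[\log\Big(1+\frac{l_i}{\sqrt d}\Big)-h_i-O(1)\Big]\ge\frac{|B|}8\log d-O(n).$$

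By (13), the left side of (12) is thus at least $\frac18|B|\log d-O(n)$. The right side is $O(n)$, since $Y\le n\,\omega[\epsilon,1]$. Hence

$$|B|=O(n/\log d). \tag{14}$$

### 4.3. Completion of the proof

Let $V^+=V\setminus B$ and $\sigma_i=C_i/(\alpha d)$. Let $k_i$ count the neighbors of $i$ in $B$, so that $\sum_ik_i\le2d|B|$. Define the matrix

$$L^+(t)=\sum_{e\subseteq V^+}g_eg_e^\top/W_e\quad\text{on }\mathbb R^{V^+}.$$

For $t\in[1-1/\epsilon,\epsilon]$, these edges have $\alpha W_e=1+O(d^{-1/2})$ and $a_{ij}=1+O(p_{ij})$. So $L^+/\alpha-\operatorname{diag}(d_i)$ has diagonal entries $-k_i+O(\sqrt d)$. It has $O(nd)$ other nonzero entries, each $O(1)$. By (14), its squared Frobenius norm is $o(nd^2)$, and only $o(n)$ of its eigenvalues lie below $-\epsilon d$. Uniformly for such $t$,

$$L^+(t)\succeq u\alpha d\,I\quad\text{on a subspace of codimension }o(n). \tag{15}$$

*Step 4: a lower bound on $\det M(\epsilon)$.* Put $M^+=\Delta[V^+]+uL^+$ at $t=\epsilon$. Since $M\succeq0\oplus M^+$, taking a Schur complement gives

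$$\det M\ge\det M[B]\det M^+\ge\det M_1[B]\det M^+.$$

Let $N=\operatorname{diag}(\min(u^2\alpha d,12C_i))_{i\in V^+}$. By (6), $M^+\succeq\epsilon N/12$. By (15), all but $o(n)$ eigenvalues of $N^{-1}M^+$ are at least $1$. Hence $\log\det M^+\ge\log\det N-o(n)$. On $V^+$ we also have $\tilde C_i\le(1+4/\sqrt d)C_i$. With (13) and (14), this yields

$$\log\det M(\epsilon)-\sum_i\log\tilde C_i\ge\sum_{i\in V^+}\log\min(1/\sigma_i,12)+2n\log u-o(n). \tag{16}$$

*Step 5: an upper bound on $Y$.* For $\zeta\in(\epsilon,1)$, the point $t=1-1/\zeta$ lies in $\mathcal I=(1-1/\epsilon,0)$. For $i\in V^+$ put

$$\phi_i(t)=\sum_{j\in N(i)\cap B}a_{ij}(t)^2/W_{\{i,j\}}(t).$$

By (5) and (6),

$$\zeta M(t)[V^+]\succeq L^+(t)+\operatorname{diag}\big(\phi_i(t)-(1-\zeta)C_i\big).$$

Since $u>3/4$, (14) and (15) imply

$$n_-(M(t))\le o(n)+\#\{i\in V^+:(1-\zeta)\sigma_i>\tfrac12\}+\#\{i\in V^+:\phi_i(t)<-\tfrac14\alpha d\}. \tag{17}$$

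We show that the last count has integral $o(n)$. A term of $\phi_i$ is positive on $\mathcal I$ unless $W_e$ has a zero $t_e\in\mathcal I$. In that case

$$W_e(t)=(t-t_e)\,v(t),\qquad v(t)=\frac{a_{ij}(t)a_{ij}(t_e)}{D_i}+\frac{a_{ji}(t)a_{ji}(t_e)}{D_j}.$$

The positive function $r_e=a_{ij}^2/v$ satisfies $r_e(0)=\alpha|t_e|$ and $|(\log r_e)'|\le2$ on $\mathcal I$. Hence $r_e$ and $r_e'$ are $O(\alpha)$ there, and the term equals $r_e(t_e)/(t-t_e)+O(\alpha)$.

Boole's identity (see [12]) states that, for positive numbers $r_k$ and $y$, the set where $\sum_kr_k/(t-t_k)<-y$ has length $\sum_kr_k/y$. If $k_i/d$ is below a small constant, the $O(\alpha)$ remainders total at most $\alpha d/8$. The set $\{t\in\mathcal I:\phi_i<-\alpha d/4\}$ then has length $O(k_i/d)$. For larger $k_i/d$ this bound is trivial. Since $d\omega\le dt/\epsilon$, the last count in (17) has integral $O(|B|)=o(n)$.

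For the other count we use $d\omega\le d\zeta/(1-\zeta)$. Writing $\log_+=\max(\log,0)$, we obtain

$$Y\le\sum_{i\in V^+}\log_+(2\sigma_i)+o(n). \tag{18}$$

*Step 6: conclusion.* Let $\psi(\sigma)=\log\min(1/\sigma,12)-\log_+(2\sigma)$. Combining (12), (14), (16) and (18) gives

$$\sum_{i\in V^+}\psi(\sigma_i)\le n\log(4/u^6)+o(n).$$

We have $\psi(\sigma)\ge\log4+1-4\sigma$ for all $\sigma>0$. For $\sigma\le1/2$, this follows from the tangent to $-\log\sigma$ at $1/4$ and from $12>4e$. For $\sigma>1/2$, it persists because $\psi'\ge-4$. Therefore

$$\frac{4\bar C}{\alpha d}\ge1-6\log(1/u)-o(1).$$

Choosing $\epsilon$ small and then $d_0$ large proves the bound on $\bar C$. Lemma 3.2 gives the bound on $\gamma(G)$. ∎

## 5. WEIGHTING FACTORS THAT OUTPERFORM MIN-SUM

In this section we give two constructions. The first shows that the constant $1/4$ cannot be increased. The second shows that the assumption of large degree is needed.

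### 5.1. Feedback from four neighbors

**Theorem 5.1** *For every $\delta\in(0,1/4)$ there is $d_0$ with the following property. Suppose $d\ge d_0$ and all degrees of $G$ lie in $[d,2d]$. Put $h=(1/4+\delta)\lambda_{\max}/3$. Let each node give weight $\alpha h$ to any four of its neighbors and weight $1$ to the others. Then, as $\alpha\to\infty$,*

$$\tau/\alpha\to(1/4+\delta)\lambda_{\max}.$$

*Proof.* As $\alpha\to\infty$, we have $D_i/\alpha\to4h$ and $C_i/\alpha\to3h$. Each $p_{ij}$ tends to $1/4$ or $0$, and $T$ tends to a matrix $T_\infty$. We show that $1$ is a simple eigenvalue of $T_\infty$ and that all other eigenvalues lie in the open unit disc. Lemma 3.2 then gives $\tau\sim\bar C\sim3h\alpha$.

Pass to the limit in Lemma 3.1, and let $u=1-t$ be complex with $|u|\le1$. Then $|t|\le2$ and $\operatorname{Re}t\ge0$. Since $d\le\lambda_{\max}\le4d$, we have $\alpha W_e\to1+O(|t|/d)$. So the factors (7) do not vanish.

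The limit of $g(t)-g(0)$ has at most four nonzero entries per row and two per column, each $O(|t|)$. Its norm is therefore $O(|t|)$, while $g(0)g(0)^\top=L$. It follows that, in operator norm,

$$\hat M(t):=\lim_{\alpha\to\infty}\frac{M(t)}{3h\alpha}=\frac t{1-t/4}\,I+\frac u{3h}L+O(|t|/\sqrt d).$$

The first two terms form a normal matrix. Its eigenvalues are

$$\chi=\frac t{1-t/4}+u\mu=\frac{1-(1-3\mu/4)u+\mu u^2/4}{1-t/4},\qquad 0\le\mu\le\frac1{1/4+\delta}<4.$$

For $0<\mu<4$, the polynomial $\zeta^2-(1-3\mu/4)\zeta+\mu/4$ is positive at $\pm1$ and has constant term in $(0,1)$. Its roots thus lie in the open unit disc. So $\chi$ vanishes only when $t=\mu=0$.

For small $t$, we have $\chi=t+\mu+O(|t|(|t|+\mu))$ and $|t+\mu|\ge(|t|+\mu)/\sqrt2$. Together with compactness, this gives $|\chi|\ge c_\delta|t|$ for a constant $c_\delta>0$. Hence, for large $d$, the matrix $\hat M(t)$ is invertible whenever $t\ne0$.

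The kernel of $\hat M(0)$ is spanned by $\mathbf 1$. Since $g(0)^\top\mathbf 1=0$, we have $\mathbf 1^\top\hat M'(0)\mathbf 1=n$. The zero of $\det\hat M$ at $t=0$ is therefore simple. ∎

Theorems 4.1 and 5.1 give $\gamma(G)=(1/4+o(1))d$ for $d$-regular graphs with $d\to\infty$ and $\lambda_{\max}=(1+o(1))d$. In particular, $\gamma(K_n)=(1/4+o(1))n$.

### 5.2. A common weighting factor

**Theorem 5.2** *Let $G$ be $d$-regular with $d\ge3$, and let all weights equal $\eta$.*

*(i) Suppose $\lambda_{\max}\le8(d-1)/d$. For any $\alpha>0$, put $\kappa=1+8\alpha(d-1)/d$ and $\eta=(\sqrt\kappa-1)/(2d-2)$. Then*

$$\rho(T)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau=\frac{\sqrt\kappa+1}2 .$$

*(ii) Otherwise,*

$$\lim_{\alpha\to\infty}\inf_{\eta>0}\frac\tau\alpha=\gamma_1:=\frac{d\lambda_{\max}-8(d-1)}{2(d-2)}>0 .$$

*Proof.* Put $q=d-1$, $c=1+q\eta$, $\beta_1=\eta/c$ and $\beta_2=(2\alpha-\eta)/(c+2\alpha)$. The block $S_e$ has eigenvalue $-\beta_1$ on $(1,1)$ and eigenvalue $\beta_2$ on $(1,-1)$. The projector $F/(2\alpha)$ onto the second kind of vector satisfies $U^\top FU/(2\alpha)=L/2$. By (8) and (9),

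$$\det(\zeta I-T)=\big[(\zeta+\beta_1)(\zeta-\beta_2)\big]^{m-n}\prod_{\lambda\in\operatorname{spec}L}P_\lambda(\zeta),$$

$$P_\lambda(\zeta)=(\zeta-q\beta_1)(\zeta-\beta_2)+\tfrac\lambda2(\beta_1+\beta_2)\zeta .$$

(i) The chosen weight satisfies $c(c-1)=2\alpha q/d$. This gives $q\beta_1=\beta_2=r$, where $r=1-1/c$. Then $P_\lambda=(\zeta-r)^2+\frac{\lambda d}{2q}r\zeta$. Both roots have modulus $r$, because $0\le\lambda d/(2q)\le4$. Thus $\tau=c=(\sqrt\kappa+1)/2$.

(ii) The root $q\beta_1=1-1/c$ of $P_0$ shows that $\tau\ge c$. Convergence requires $P_{\lambda_{\max}}(-1)>0$, that is,

$$\frac{1+2q\eta}{1+d\eta}\,\big(1+(d-2)\eta+4\alpha\big)>\alpha\lambda_{\max}.$$

The fraction is at most $2q/d$, so $c\ge\gamma_1\alpha-O(1)$.

Conversely, take $\eta=h\alpha$ with $qh>\gamma_1$, and let $\alpha\to\infty$. In the limit, $q\beta_1=1$ and $-1/q<\beta_2<1$. For every nonzero eigenvalue $\lambda$ of $L$, we then have $P_\lambda(\pm1)>0$ and $|P_\lambda(0)|<1$. All eigenvalues of $T$ other than $1-1/c$ therefore tend to points of the open unit disc. Hence $\tau=c\sim qh\alpha$. ∎

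The rate in (i) is that of the optimally tuned heavy-ball method [13] for condition number $\kappa$. A related momentum effect underlies min-sum splitting [5]. Here it occurs in the unmodified GLiCD algorithm.

Part (i) applies to $K_4$, $K_5$, $K_6$ and the Petersen graph. It also applies to the line graph of every connected cubic graph. Such a graph is $4$-regular with adjacency eigenvalues at least $-2$, so $\lambda_{\max}\le6$ and $\kappa=1+6\alpha$. The periodic kagome lattice is an example of arbitrarily large size.

### 5.3. Comparison

The table lists the limiting values of $\tau/\alpha$. Each GLiCD entry is optimized over the stated class of weights. The terms $o(1)$ refer to growing degree.

| Graph | Min-sum | Weights $\ge\alpha$ | Common weight | Arbitrary weights |
|---|---|---|---|---|
| Periodic kagome lattice | $2$ | $3$ | $0$ | $0$ |
| Complete graph $K_n$ | $n-3$ | $n-2$ | $(\frac12+o(1))n$ | $(\frac14+o(1))n$ |
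| Bipartite, $d$-regular | $d-2$ | $d-1$ | $d-2$ | between $(\frac14-o(1))d$ and $(\frac12+o(1))d$ |

On $K_n$ with $n\ge7$, the limiting gain of the best common weight over min-sum is $2(n-3)^2/(n^2-9n+16)$. This equals $16$ for $K_7$ and about $2.45$ for the graph $K_{20}$ tested in [1]. It decreases to $2$ as $n$ grows.

## 6. CONCLUSION

In this paper, we have bounded what time-invariant feedback can gain for GLiCD in the averaging problem as $\alpha\to\infty$. On regular graphs of large degree the gain over min-sum is at most $4+o(1)$, and complete graphs attain this value. On line graphs of cubic graphs a gain of order $\sqrt\alpha$ is possible. The lower bound does not cover time-varying weights or graphs whose degrees differ widely. The value of $\gamma(G)$ for the square grid also remains open.
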